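# A Short Proof of the Semantic Leakage Bound for Wiretap Codes from Collision-Flat Universal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubischta, Pavlicek and Karmakar bound the leakage of a hash-based wiretap code, for every channel and message distribution, in terms of smooth collision information. We give a short proof with the same constants. It consists of one counting step and Jensen's inequality, and smoothing becomes a pointwise estimate at the end.

Their theorem has two readings. As printed, it omits the public seed from the eavesdropper's view; we show that the leakage is then zero for every hash family they allow. Their argument and their security model include the seed. We prove this stronger form, and the resulting rate theorem, for collision-flat families. These include their explicit family and every regular universal family with a public additive mask. An example on the erasure channel shows that the stronger form is false under their hypotheses alone.

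## I. Introduction

Noise on an eavesdropper's channel can protect a message against an adversary of unlimited computing power. A practical way to use that noise is to place a randomly inverted hash function in front of an ordinary error correcting code (ECC). Security then rests on one inequality, which bounds the leakage in terms of the eavesdropper's channel and the amount of randomness added. This paper simplifies the proof of that inequality in the form given in [1].

### A. Background - Security Metrics

Strong security requires the mutual information between a uniform message and the eavesdropper's view to vanish. Semantic security, in the mutual information form of Bellare, Tessaro and Vardy [2], requires this uniformly over all message distributions.

The hash function is selected by a public seed $S$. For a message $M$ and an eavesdropper output $Z^n$, the relevant leakage is therefore $I(M\wedge Z^n,S)$. Theorem 1 of [1] is stated for $I(M\wedge Z^n)$, but its proof sets out to bound $I(M\wedge Z^n,S)$. We treat both quantities.

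### B. Related Work

Averaging over a hash function inside a logarithm goes back at least to Bennett, Brassard, Crépeau and Maurer [3]. The closest earlier proof is that of Tyagi and Vardy [4, Lemma 4], which treats uniform messages. They apply Jensen's inequality over the seed. To smooth, they split the channel into two subnormalized channels by the log-sum inequality, repeat the argument on one, and bound the logarithm by the message length on the other. The proof in [1] follows this plan for arbitrary messages, with two further uses of the log-sum inequality.

Hayashi and Matsumoto [5] handle non-uniform messages through channel resolvability, using group homomorphisms. Wiese and Boche [6] prove a smooth bound for each message, using eigenvalue estimates and divergences of subnormalized measures. In [7] they observe that universality does not appear sufficient for semantic security. In [8] they introduce the collision-flat condition used here and show how to obtain it by extending the seed.

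We take the Jensen step from [3], [4], and the comparison with a fixed output law from the resolvability approach [5], [6]. Splitting into typical and atypical pairs only *after* Jensen's inequality is the order used by Hou and Kramer [9] for random codebooks. Our contribution is to combine these ideas so that the remaining machinery is unnecessary.

### C. Summary of Results

Let $k$ be the message length. Let $G$ be the posterior probability that the eavesdropper, without the seed, assigns to the transmitted codeword. For a regular, uniform, collision-flat family we show in four lines that

$$I(M\wedge Z^n,S)\le \mathbb E\log\big(1+(2^k-1)G\big).$$

The right side involves neither the hash family nor the message distribution. Its integrand never exceeds $k$, so an atypical event of probability $\epsilon$ costs at most $\epsilon k$. No log-sum inequality, second pass through a restricted channel, or monotonicity theorem for Rényi information is needed.

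- Theorem 1 proves the bound of [1] as printed, for all families allowed there. It proves the public-seed form for collision-flat families.
- Theorem 2 deduces the achievable rates, with the same distinction.
- Proposition 1 shows that the explicit family of [1] is collision-flat, and that masking makes any regular universal family so.
- Proposition 2 shows that the public-seed form fails if collision-flatness is simply dropped.

We do not revisit the channel-specific estimates in [1].

### D. Outline

Section II gives definitions, Section III describes the scheme, and Section IV states the results. Proofs are in the appendices. The whole proof of the main theorem is in Appendix B.

## II. Preliminaries

### A. Notation and Conventions

Logarithms are to base 2, except for $\ln$. We write $I(A\wedge B)$ for mutual information, $\mathbf 1$ for an indicator, and $\omega$ for densities and conditional probabilities. Channel outputs may be discrete or continuous. Only finitely many codewords are used, so their output laws always have densities with respect to a common measure.

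### B. Universal Hashing

Let $\mathcal M=\{0,1\}^k$, $\mathcal M'=\{0,1\}^l$ and $b=l-k>0$. Let $S$ be uniform on a finite set $\mathcal S$. A family $\{f_s:\mathcal M'\to\mathcal M\}_{s\in\mathcal S}$ is

1. *universal* if $\mathbb P[f_S(x)=f_S(u)]\le 2^{-k}$ for all $x\ne u$;
2. *uniform* if $\mathbb P[f_S(x)=m]=2^{-k}$ for all $x,m$;
3. *$b$-regular* if $|f_s^{-1}(m)|=2^b$ for all $s,m$.

A family with these three properties, inverted by sampling uniformly from $f_s^{-1}(m)$, is called an *SS-UHF* in [1]. Following [8], we call it *collision-flat* if

$$\mathbb P[f_S(x)=f_S(u)=m]\le 2^{-2k}\qquad\text{for all }x\neq u\text{ and all }m. \tag{1}$$

Universality is the sum of these inequalities over $m$.

### C. $\epsilon$-smooth $\alpha$-Mutual Information

Let $M'$ be uniform on $\mathcal M'$, and let $Z$ be the corresponding channel output. A measurable set $\mathcal T$ of pairs $(x,z)$ is *$(1-\epsilon)$-typical* if $\mathbb P[(M',Z)\in\mathcal T\mid M'=x]\ge1-\epsilon$ for every $x$. Put $\omega_{\mathcal T}(x|z)=\omega(x|z)\mathbf 1((x,z)\in\mathcal T)$. As in [1], define

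$$H_2^{\mathcal T}=-2\log\mathbb E\sqrt{\sum_x\omega_{\mathcal T}(x|Z)^2},\qquad H_\infty^{\mathcal T}=-\log\mathbb E\max_x\omega_{\mathcal T}(x|Z).$$

For $\alpha\in\{2,\infty\}$, set

$$I_\alpha^\epsilon(M'\wedge Z)=\inf_{\mathcal T}\,\big(l-H_\alpha^{\mathcal T}\big),$$

where $\mathcal T$ ranges over the $(1-\epsilon)$-typical sets.

## III. A Wiretap Coding Scheme

### A. Encoding and Decoding

The message $M$ has an arbitrary law $P_M$ and is independent of $S$. The transmitter draws a pseudo-message $M'$ uniformly from $f_S^{-1}(M)$, so that

$$\mathbb P[M=m,\,S=s,\,M'=x]=\frac{P_M(m)}{|\mathcal S|}\,2^{-b}\,\mathbf 1(f_s(x)=m). \tag{2}$$

It sends $X^n=e_n(M')$, where $e_n$ is the injective encoder of an ECC. The intended receiver decodes $M'$ and applies $f_S$. The eavesdropper receives $Z^n$, and $(M,S)-M'-Z^n$ is a Markov chain. Nothing else is assumed about her channel. In particular, $Z^n$ may include channel state information.

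### B. Explicit Construction

Identify $\mathcal M'$ with $GF(2^l)$, with operations $\oplus$ and $\odot$, and let $[\cdot]_k$ select the first $k$ bits. The explicit family of [1] is

$$\mathcal F^*=\big\{x\mapsto[(s\odot x)\oplus t]_k \;:\; s,t\in GF(2^l),\ s\ne0\big\}.$$

The first assertion below is the seed extension of [8, Section 4].

**Proposition 1.** *If $\{g_s\}$ is universal and $b$-regular, then the masked family $f_{s,t}=g_s\oplus t$, with $t\in\{0,1\}^k$, is a collision-flat SS-UHF. The family $\mathcal F^*$ is a collision-flat SS-UHF.*

*Proof.* See Appendix A.

## IV. Achievable Semantically Secure Rates

### A. Semantic Leakage Bounds

**Lemma 1.** *Use the scheme with an SS-UHF and any $P_M$. Then $M'$ is uniform and independent of $M$. If the family is also collision-flat, then with $G=\omega(M'|Z^n)$,*

$$I(M\wedge Z^n,S)\le\mathbb E\log\big(1+(2^k-1)G\big). \tag{3}$$

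*Proof.* See Appendix B.

For $\epsilon\ge0$ and $\alpha\in\{2,\infty\}$, write

$$B_\alpha=\frac1{\ln2}\,2^{\frac12\left(-b+I_\alpha^\epsilon(M'\wedge Z^n)\right)}+\epsilon k .$$

**Theorem 1.** *Use the scheme with an SS-UHF on any wiretap channel, and let $\epsilon\ge0$.*

1. *We have $\max_{P_M}I(M\wedge Z^n)=0\le B_2\le B_\infty$.*
2. *If the family is collision-flat, then*
$$\max_{P_M}I(M\wedge Z^n,S)\le B_2\le B_\infty .$$

*Proof.* See Appendix B.

Part 1 contains Theorem 1 of [1] as printed. It says nothing about an eavesdropper who knows the seed. Part 2 is the security guarantee, and by Proposition 1 it applies to $\mathcal F^*$.

### B. Semantically Secure Rates

**Theorem 2.** *Use the scheme with collision-flat SS-UHFs and a reliable ECC scheme, with $l/n\to R_{\mathcal C}$ and $k/n\to R_s$. Suppose that $n\epsilon_n\to0$ and*

$$\limsup_{n\to\infty}\frac1n I_\infty^{\epsilon_n}(X^n\wedge Z^n)\le\xi,\qquad 0<R_s<R_{\mathcal C}-\xi .$$

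*Then the error probability and $\max_{P_M}I(M\wedge Z^n,S)$ tend to zero. The leakage decays exponentially if $\epsilon_n$ does, and the error probability is at most the maximal error probability of the ECC. If $S$ is omitted from the leakage, the conclusions hold for arbitrary SS-UHFs.*

*Proof.* See Appendix B.

### C. The Role of Collision-Flatness

The argument in [1, Appendix B] replaces $\mathbb P[f_S(x)=f_S(u)\mid M=f_S(x)]$ by $\mathbb P[M=f_S(u)]$, with $M$ and $S$ independent. This treats the events $\{f_S(x)=M\}$ and $\{f_S(u)=M\}$ as independent, which the SS-UHF axioms do not imply. Condition (1) supplies the inequality needed at that step. No other argument can succeed from those axioms alone.

**Proposition 2.** *Let $b\ge1$, $k=2b$ and $n=l=3b$. Take the identity ECC, a noiseless main channel, and a binary erasure channel with erasure probability $7/8$ for the eavesdropper. There is an SS-UHF for which, at $\epsilon=0$,*

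$$\max_{P_M}I(M\wedge Z^n,S)\ge1-(7/8)^b,\qquad B_2\le B_\infty\le\frac{2^{-b/5}}{\ln2}.$$

*Proof.* See Appendix C.

At $b=10$ the leakage exceeds $0.73$, while $B_\infty<0.37$. As $b\to\infty$, the same example refutes the public-seed form of Theorem 2 for general SS-UHFs, with $R_s=2/3$, $R_{\mathcal C}=1$ and $\xi=1/5$.

## V. Conclusion

For collision-flat SS-UHFs, the public-seed leakage bound follows from the unsmoothed inequality (3) and a pointwise estimate of its integrand. The explicit scheme of [1] therefore satisfies the bound with the constants claimed there. A general SS-UHF may fail it, but satisfies it once a $k$-bit public mask is added.

## Appendix A. The Construction: Proof of Proposition 1

Masking permutes the fibers of $g_s$, so it preserves regularity. Let $T$ be the uniform mask. For each $s$, exactly one value of $T$ sends $x$ to $m$, which gives uniformity. For $x\ne u$,

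$$\mathbb P[f_{S,T}(x)=f_{S,T}(u)=m]=2^{-k}\,\mathbb P[g_S(x)=g_S(u)]\le2^{-2k}.$$

This is (1), which implies universality.

For $\mathcal F^*$, take $g_s(x)=[s\odot x]_k$ and the uniform mask $[t]_k$. The remaining bits of $t$ affect none of these probabilities. Multiplication by $s\neq0$ is a bijection, so $g_s$ is $b$-regular. For $x\ne u$, the product $S\odot(x\oplus u)$ is uniform on the nonzero field elements. Its first $k$ bits vanish with probability $(2^b-1)/(2^l-1)\le2^{-k}$, so $\{g_s\}$ is universal. ∎

## Appendix B. Security and Rates: Proofs of Lemma 1, Theorem 1 and Theorem 2

Throughout, write $Z$ for $Z^n$.

### Proof of Lemma 1

Summing (2) over $s$ and using uniformity gives $\mathbb P[M=m,M'=x]=2^{-l}P_M(m)$. This is the first claim.

Now assume (1) and fix $u\ne x$. Summing (2) over the pairs $(m,s)$ with $f_s(u)=m$, and dividing by $2^{-l}$, gives

$$\mathbb P[f_S(u)=M\mid M'=x]=2^k\sum_mP_M(m)\,\mathbb P[f_S(x)=f_S(u)=m]\le2^{-k}. \tag{4}$$

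Therefore

$$\begin{aligned}
I(M\wedge Z,S)&\overset{1}{\le} I(M,S\wedge Z)\\
&\overset{2}{=}\mathbb E\log\Big(2^k\sum_u\omega(u|Z)\,\mathbf 1(f_S(u)=M)\Big)\\
&\overset{3}{\le}\mathbb E\log\Big(2^k\sum_u\omega(u|Z)\,\mathbb P[f_S(u)=M\mid M']\Big)\\
&\overset{4}{\le}\mathbb E\log\big(2^kG+1-G\big).
\end{aligned}$$

*Justification.*

1. Since $M$ and $S$ are independent, the left side is $I(M\wedge Z|S)$. The right side exceeds this by $I(S\wedge Z)\ge0$.
2. The argument of the logarithm is $\omega(Z|M,S)/\omega(Z)$. Indeed, $\omega(z|m,s)=2^{-b}\sum_{u\in f_s^{-1}(m)}\omega(z|u)$, and $\omega(z|u)/\omega(z)=2^l\omega(u|z)$ because $M'$ is uniform.
3. Apply Jensen's inequality given $(M',Z)$, and use the Markov chain $(M,S)-M'-Z$.
4. The term $u=M'$ contributes $2^kG$. The other terms have total posterior weight $1-G$, and (4) applies to each of them. ∎

### Proof of Theorem 1

Fix a $(1-\epsilon)$-typical set $\mathcal T$, and let $G_{\mathcal T}=\omega_{\mathcal T}(M'|Z)$. Then

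$$\mathbb E[G_{\mathcal T}\mid Z]=\sum_x\omega_{\mathcal T}(x|Z)^2\le\max_x\omega_{\mathcal T}(x|Z).$$

Concavity of the square root gives

$$\mathbb E\sqrt{G_{\mathcal T}}\;\le\;\mathbb E\sqrt{\mathbb E[G_{\mathcal T}\mid Z]}\;=\;2^{-H_2^{\mathcal T}/2}\;\le\;2^{-H_\infty^{\mathcal T}/2}. \tag{5}$$

The last inequality shows that $B_2\le B_\infty$. By Lemma 1, $M'$ is independent of $M$, and hence so is $Z$. This proves part 1.

For part 2, bound the integrand of (3) pointwise. Off $\mathcal T$, use $G\le1$. On $\mathcal T$, use $\ln(1+t)\le\sqrt t$, which follows by integrating $1/(1+t)\le1/(2\sqrt t)$. Thus

$$\log\big(1+(2^k-1)G\big)\le\frac{\sqrt{2^kG_{\mathcal T}}}{\ln2}+k\,\mathbf 1\big((M',Z)\notin\mathcal T\big).$$

Taking expectations and applying (3) and (5), we obtain

$$I(M\wedge Z,S)\le\frac1{\ln2}\,2^{\frac12(k-H_2^{\mathcal T})}+\epsilon k.$$

Since $k=l-b$, the infimum of the right side over $\mathcal T$ is $B_2$, which does not depend on $P_M$. ∎

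### Proof of Theorem 2

Since $f_S(M')=M$, the receiver recovers $M$ whenever the ECC recovers $M'$. This gives the claims about the error probability.

As $e_n$ is injective, $I_\infty^{\epsilon_n}(M'\wedge Z)=I_\infty^{\epsilon_n}(X^n\wedge Z)$. Choose $0<\delta<R_{\mathcal C}-R_s-\xi$. Because $b/n\to R_{\mathcal C}-R_s$, Theorem 1 gives, for all large $n$,

$$\max_{P_M}I(M\wedge Z,S)\le\frac{2^{-n\delta/2}}{\ln2}+\epsilon_nk.$$

Both claims about the leakage follow from $k=O(n)$. The final sentence of the theorem follows from part 1 of Theorem 1. ∎

## Appendix C. A Counterexample: Proof of Proposition 2

Let $K=GF(2^k)$, represented by $k$-bit strings with bitwise addition. Let $D\subset K$ be the set of strings that begin with $b$ ones. Since $k=2b$, we have $|D|=2^b$, and $0\notin D$. Identify $\mathcal M'$ with $K\times D$ by writing $(v,y)$ as $v$ followed by the last $b$ bits of $y$. For $s\in K$, define

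$$f_s(v,y)=(v\oplus s)\odot y^{-1}.$$

*The family is an SS-UHF.* The equation $f_s(v,y)=m$ is equivalent to $v\oplus s=m\odot y$. It determines $v$ from $(s,m,y)$, which gives regularity. It determines $s$ from $(v,y,m)$, which gives uniformity. Two distinct points $(v,y)$ and $(v',y')$ collide exactly when

$$s\odot(y\oplus y')=(v\odot y')\oplus(v'\odot y).$$

This has one solution $s$ if $y\ne y'$, and none if $y=y'$. So the family is universal. It violates (1), because $(v,y)$ and $(v,y')$ both hash to $0$ when $s=v$, an event of probability $2^{-k}$.

*The leakage is large.* Let $M$ be uniform on the field elements $0$ and $1$. The first $b$ bits of $v\oplus s=M\odot y$ are all zeros if $M=0$, and all ones if $M=1$. An eavesdropper who knows $s$ therefore learns $M$ unless the first $b$ symbols are all erased. Hence $H(M|Z^n,S)\le(7/8)^b$, and $I(M\wedge Z^n,S)\ge1-(7/8)^b$.

*The bound is small.* Taking $\mathcal T$ to be the whole space gives

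$$I_\infty^0(M'\wedge Z^n)\le\log\sum_{z^n}\max_x\omega(z^n|x)=n\log\Big(\frac78+\frac18+\frac18\Big)<\frac n5=\frac{3b}5,$$

because $(9/8)^5<2$. Thus $B_\infty\le2^{-b/5}/\ln2$, and $B_2\le B_\infty$ by Theorem 1. ∎
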